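# A dose threshold and exact posterior limits in fully nonparametric emission tomography

Claude

*Autonomous unpublished manuscript*

We study Bayesian reconstruction in ideal list-mode emission tomography in $\mathbb R^d$ when the dose $t$ grows and the pixel size $h$ tends to zero or equals zero. Let $th^{d-1}=h^{s+o(1)}$ be the order of the number of lines crossing a pixel. For $s<0$, the Gamma process prior on the image is weakly consistent, and so is every completely random prior whose Lévy measure is regularly varying with index $\sigma<1$. For $s>0$, apart from the critical values $s=1/j$, these posteriors converge to a multiple of the solution of a Schrödinger system with $k=\lfloor 1/s\rfloor+1$ marginals. This limit differs from the true image unless the prior was already centred on its shape. A compact hyperprior on the centre repairs the Gamma posterior only if its support contains the truth. Finally, under a polynomial regularity condition, the failure is shared by all priors that have exchangeable pixels or independently placed atoms. The posterior map of emission points is confined to a $(k-1)$-parameter family, every member of which puts activity into every cold region.

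## 1 Priors on the image in infinite dimension

Nonparametric posterior learning [GBD23] places a mixture of Gamma processes on the sinogram. The erratum [E] found that the exact posterior of this mixture is biased, because the prior expects ties that the data do not have. It also proposed a check for any prior in emission tomography: send the dimension to infinity and see whether the model remains adequate.

We carry out this check for priors on the image. The basic example is the independent Gamma prior on pixels behind the Gibbs sampler of [GBD23, Section 3]. For a fixed number of pixels, posterior asymptotics are given in [BG14]. As the grid is refined a new effect appears. Lines that cross a common pixel may have come from one atom, and the posterior takes such accidental crossings for evidence.

Discrete priors are known to be inconsistent in other problems. See [DF86], Pruitt's example for bivariate censoring as extended in [GHMR06], and [J08] for Pitman–Yor priors with direct data. The closest result to our limit theorem is [HLP20], where a Gibbs measure on bipartite matchings with a fixed square-integrable kernel is shown to converge to a Schrödinger bridge. Here the matchings live in a sparse geometric hypergraph, with edges of several sizes. We count them by a random greedy process guided by a fractional matching, an idea used in [KSW24]; see also [BB19].

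### 1.1 Notations and preliminaries

**X-ray transform.** Let $X=[0,1]^d$ with $d\ge2$. Let $Z$ be the set of lines meeting $X$, with the invariant measure $\mu$ (uniform probability on directions times Lebesgue measure on offsets). Put $Af(z)=\int_z f$. The adjoint $A^*\psi(x)$ is the average of $\psi$ over the lines through $x$.

For $1/h\in\mathbb N$, cut $X$ into $p=h^{-d}$ pixels $X_j$. Let $E_h$ be averaging over pixels, let $E_0$ be the identity, and put $a_j=h^{-d}A1_{X_j}$. It is classical [N01] that $A^*Af=c\,f*|x|^{1-d}$ and $\|Af\|_2^2=c'\int|\hat f(\xi)|^2|\xi|^{-1}d\xi$, and that $A$ is injective on measures. We will use
$$
\int a_ja_{j'}\,d\mu\le C\big(h+\operatorname{dist}(X_j,X_{j'})\big)^{1-d},\quad \mu(a_j>0)\le Ch^{d-1},\quad \|A(I-E_h)\|_{L^2\to L^2}\le Ch^{1/2}. \tag{1}
$$
For the last bound, Poincaré's inequality gives $\|(I-E_h)f\|_{\dot H^{-1}}\le Ch\|f\|_2$, and one interpolates with $L^2$.

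**Data.** The true image $\lambda_*$ is a bounded probability density on $X$, which may have zeros. Unit mass only fixes the unit of time. With $\Lambda_*=A\lambda_*$, we observe the Poisson process $Y^t=(N;z_1,\dots,z_N)\sim PP(t\Lambda_*)$.

**Bayesian model.** The image is a random finite measure $\lambda$, and the emission points $x_1,\dots,x_N$ form a process $PP(t\lambda)$. If $h>0$, the line $z_i$ has density $a_j$, where $X_j\ni x_i$. If $h=0$, it is a uniformly oriented line through $x_i$. The *emission map* is $\mathcal E=N^{-1}\sum_i\delta_{x_i}$.

A posterior *converges* to $\bar\lambda$ if the posterior probability of each weak neighbourhood of $\bar\lambda$ tends to one in probability. It is *consistent* if $\bar\lambda=\lambda_*$.

**Resolution.** Let $t\to\infty$, and let either $h\equiv0$ or $h=h(t)\to0$. We assume that
$$
s=\lim\frac{\log(th^{d-1})}{\log h}\in[-\infty,d-1]
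$$
exists, and we put $s=d-1$ if $h\equiv 0$. A value $s>0$ is *noncritical* if $1/s\notin\mathbb N$ or $s=d-1$. In that case we set
$$
k=\lfloor 1/s\rfloor+1. \tag{2}
$$

**Priors without spatial structure.** Let $\alpha$ be a fixed probability density on $X$ with bounded logarithm. Priors may depend on $t$ and are of one of two types.

- **(I)** $\lambda=w_0\alpha+\sum_{l\ge1} w_l\delta_{\xi_l}$. The weights have an arbitrary joint law with finite sum, and the $\xi_l$ are i.i.d. from $\alpha$, independent of the weights.
- **(II)** $h>0$, and $\lambda$ is constant on pixels with exchangeable pixel values. Here $\alpha=1$.

Group the photons by their source, which is an atom in (I) and a pixel in (II). Photons from $w_0\alpha$ are singletons. Let $V(\mathcal P)$ be the prior probability, given $N$, that this grouping is the partition $\mathcal P$ of $\{1,\dots,N\}$.

The prior is *tame* if for each $m_0$ there is $C$ such that
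$$
0<V(\mathcal P)\le t^C\,V(\mathcal P') \tag{3}
$$
for all large $t$ and $t/2\le N\le 2t$, whenever $\mathcal P$ and $\mathcal P'$ have no block larger than $m_0$ and differ by moving one photon.

Pitman–Yor processes times an independent total mass are tame. So are Gamma processes with any hyperprior on a concentration in $[t^{-C},t^C]$. If $p\le t^C$, so are i.i.d. pixel masses with $\mathbb E[\lambda_j^me^{-t\lambda_j}]\ge t^{-C_m}$ for each $m\ge0$.

**Gamma and completely random priors.** These are priors of type (I) with $w_0=0$, whose atoms $(w_l,\xi_l)$ form a Poisson process of intensity $\rho(dw)\alpha(\xi)d\xi$. We consider two cases.

- **(G)** $\rho(dw)=c\,\theta w^{-1}e^{-\theta w}dw$, where $c>0$ is fixed and $\theta=\theta^t=o(t)$ is bounded away from zero. This is the process $G(\theta\varphi,\theta^{-1})$ of [E] with $\varphi=c\alpha$. Here we put $\sigma=0$.
- **(R)** $\rho$ is fixed, $\int(1\wedge w)\rho(dw)<\infty$, and $\int_0^v w\rho(dw)$ is regularly varying at $v=0$ with index $1-\sigma>0$.

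Put $\kappa_m=\int w^me^{-tw}\rho(dw)$. Then
$$
t\kappa_{m+1}/\kappa_m\to m-\sigma,\qquad t^{-C}\le\kappa_1\to0,\qquad \int(1-e^{-tw})\rho(dw)=o(t). \tag{4}
$$
This is explicit for (G). For (R) it follows from Karamata's Tauberian theorem and the monotone density theorem [BGT87, Section 1.7].

By the Poisson partition calculus [J05], $V(\mathcal P)\propto\prod_{B\in\mathcal P}\kappa_{|B|}$, so these priors are tame. Moreover, given $\mathcal P$ and the sources $x_B$, the image is a sum of independent parts. There is an atom at each $x_B$, whose mass has law proportional to $w^{|B|}e^{-tw}\rho(dw)$, and a remainder of mean total mass $\kappa_1$.

**Limit images.** Let $\Delta_k$ be the simplex of probability vectors $\pi=(\pi_1,\dots,\pi_k)$, with vertices $e_1,\dots,e_k$. For $b\ge0$ on $Z$ with $\log b\in L^1(\Lambda_*)$, write $u=A^*b$ and $U_m=\int\alpha u^m$. Define
$$
J(b,\pi)=\int\Lambda_*\log b\,d\mu-\sum_m\frac{\pi_m}{m}\log U_m,\qquad S(\pi)=\sup_bJ(b,\pi),\qquad \lambda^b_\pi=\alpha\sum_m\pi_m\frac{u^m}{U_m}.
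$$
Terms with $\pi_m=0$ are omitted.

**Proposition 1.1.** *The supremum is attained, and $\lambda_\pi=\lambda_\pi^b$ is the same for all maximizers $b$. Every maximizer solves*
$$
\Lambda_*=b\cdot A\Big(\alpha\sum_m\pi_m\frac{u^{m-1}}{U_m}\Big). \tag{5}
$$
*Write $\lambda_k=\lambda_{e_k}$. Then:*

1. *$S$ is continuous, $\pi\mapsto\lambda_\pi$ is continuous in $L^1$, and $\lambda_\pi>0$ a.e.*
2. *$\lambda_\pi=\lambda_*$ if and only if $\alpha=\lambda_*$.*
3. *If $\alpha\ne\lambda_*$, then $\lambda_1,\lambda_2,\dots$ are pairwise distinct.*
4. *$\mathrm{KL}(A\lambda_*\|A\lambda_k)\le \mathrm{KL}(\lambda_*\|\alpha)/k$.*

After rescaling $b$, the image $\lambda_k$ is given by the Schrödinger system
$$
\lambda_k=\alpha\,(A^*b)^k,\qquad b\cdot A\big(\alpha\,(A^*b)^{k-1}\big)=A\lambda_*. \tag{6}
$$
In particular, $\lambda_1=\alpha A^*(A\lambda_*/A\alpha)$ is a single EM iteration started at $\alpha$.

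### 1.2 Main results

#### 1.2.1 Inference with Gamma and completely random priors

**Theorem 1.1.** *Let the prior be (G) or (R).*

1. *If $s<0$, the posteriors of $\lambda$ and $\mathcal E$ are consistent.*
2. *If $s>0$ is noncritical, the posterior of $\mathcal E$ converges to $\lambda_k$ and that of $\lambda$ converges to $(1-\sigma/k)\lambda_k$. The latter is consistent if and only if $\sigma=0$ and $\alpha=\lambda_*$.*

For the Gamma prior and $t=h^{-\delta+o(1)}$, the limits are as follows.

| limit | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\cdots$ | $\lambda_*$ |
|---|---|---|---|---|---|
| $d=2$ | – | $0\le\delta<\frac12$ | $\frac12<\delta<\frac23$ | $\cdots$ | $\delta>1$ |
| $d=3$ | $0\le\delta<1$ | $1<\delta<\frac32$ | $\frac32<\delta<\frac53$ | $\cdots$ | $\delta>2$ |

The fully nonparametric model $h=0$ corresponds to $\delta=0$. When $\alpha\neq\lambda_*$, the posterior passes through infinitely many different wrong images before it reaches the truth.

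#### 1.2.2 Inference with a mixture of Gamma processes

In [E] a Gamma layer is meant to protect against a wrong family of centres. We now put such a layer on the image, and write $S_\alpha$ to show the dependence on $\alpha$.

**Theorem 1.2.** *Let $\mathcal A$ be a set of probability densities whose logarithms form a compact subset of $L^\infty(X)$. Draw $\alpha$ from a fixed hyperprior with support $\mathcal A$, and then draw $\lambda$ from (G). Let $s>0$ be noncritical. Then the posterior of $\alpha$ concentrates on the minimizers of $S_\alpha(e_k)$, and the posterior of $\lambda$ is consistent if and only if $\lambda_*\in\mathcal A$.*

Thus the layer gives consistency only when the family is already correct.

#### 1.2.3 Inference with any tame prior without spatial structure

Let $\hat\pi_m$ be the fraction of photons in blocks of size $m$, where photons in blocks larger than $k$ are counted as singletons. Then $\hat\pi\in\Delta_k$.

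**Theorem 1.3.** *Let $s>0$ be noncritical, and let the prior be tame, of type (I) or (II). For all $f\in C(X)$ and $\xi>0$ there is $c>0$ such that, with probability tending to one,*
$$
\Pr\Big(\Big|\int f\,d\mathcal E-\int f\lambda_{\hat\pi}\Big|>\xi\;\Big|\;Y^t\Big)\le e^{-ct}. \tag{7}
$$
*Consequently:*

1. *If $\alpha\ne\lambda_*$, some weak neighbourhood of $\lambda_*$ contains $\mathcal E$ with posterior probability tending to zero.*
2. *For every nonempty open $O\subset X$ there is $c_O>0$ with $\Pr(\mathcal E(O)\ge c_O\mid Y^t)\to1$ in probability, even if $\lambda_*=0$ on $O$.*

*The neighbourhood and $c_O$ depend on the prior only through $\alpha$.*

So the law of the weights can only select a point of $\Delta_k$. By Theorem 1.1(1), the exponent in the threshold $t=h^{1-d}$ is sharp for this class of priors.

**Interpretation in emission tomography.** Below the threshold, these posteriors are asymptotically certain that a positive fraction of the photons came from a region that emitted none. For $\sigma\ne0$ the total dose is also wrong. For example, an inverse Gaussian prior ($\sigma=1/2$) with $d=3$ and $h=0$ recovers half of it.

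The cause is not misspecification, since $\lambda_*$ may be constant on the pixels of every grid used. Nor is it a lack of information, since filtered backprojection estimates smooth functionals of $\lambda_*$ at rate $t^{-1/2}$. A Gamma process on the sinogram with $\theta=o(t)$, as in [GBD23], is weakly consistent for $\Lambda_*$ by conjugacy.

**Where the limit comes from.** A line crosses about $1/h$ pixels. Each of them is crossed by $m-1$ other lines with probability about $h^{s(m-1)}$. Hence a typical photon can be grouped with $k-1$ others in very many ways, but not with $k$ others. The number of ways to form the groups favours sources spread like $\alpha$, and (6) balances this against the data.

**What is not claimed.** We do not treat $s=0$ or the critical exponents, and we give no rates. For a general tame prior, Theorem 1.3 concerns $\mathcal E$. The limit of $\lambda$ itself is identified for (G) and (R).

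## 2 Proofs

### 2.1 Construction of the limit images

*Proof of Proposition 1.1.* Let $R_m$ be the law of $(x,z_1,\dots,z_m)$, where $x\sim\alpha$ and the $z_i$ are independent uniformly oriented lines through $x$. Then $U_m=\int\prod_i b(z_i)\,dR_m$. So $J$ is concave in $\log b$, and it is unchanged when $b$ is multiplied by a constant.

Since $U_m\ge U_1^m$, Jensen's inequality gives
$$
0=J(1,\pi)\le S(\pi)\le \mathrm{KL}(\Lambda_*\|A\alpha)<\infty .
$$
By truncation, the supremum can be taken over bounded $b$. Thus $S$ is a finite supremum of affine functions on a simplex. It is lower semicontinuous and convex, hence continuous [R70, Theorem 10.2].

Take a maximizing sequence with $U_1=1$, $J\ge0$ and $b=0$ on $\{\Lambda_*=0\}$. Since $\Lambda_*\le CA\alpha$, it satisfies $\int\Lambda_*b\le C$ and $\int\Lambda_*\log b\ge0$. So $\log b$ is bounded in $L^1(\Lambda_*)$. By Komlós' theorem [K67], the Cesàro means of the logarithms along a subsequence converge a.e. to an integrable limit. These means are still maximizing, by concavity, and their positive parts are uniformly integrable. Fatou's lemma shows that the limit gives a maximizer $b_\pi$. Differentiating $J(be^{\tau\psi},\pi)$ at $\tau=0$ for bounded $\psi$ gives (5).

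Let $R_m^b=U_m^{-1}\prod_ib(z_i)\,R_m$. Its $x$-marginal is $\alpha u^m/U_m$. For $b=b_\pi$, equation (5) says that the line marginals of the $R_m^b$, averaged with weights $\pi_m$, equal $\Lambda_*$. So for any $b$ with $J(b,\pi)$ finite,
$$
S(\pi)-J(b,\pi)=\sum_m\frac{\pi_m}m\mathrm{KL}(R_m^{b_\pi}\|R_m^b)\ge\frac1{2k}\|\lambda_\pi-\lambda_\pi^b\|_1^2, \tag{8}
$$
by convexity and Pinsker's inequality. This proves uniqueness of $\lambda_\pi$. It also proves continuity, because a bounded $b$ that is nearly optimal at one point is nearly optimal nearby, and $\lambda^b_\pi$ is affine in $\pi$. Finally, $b_\pi>0$ on $\{\Lambda_*>0\}$ and $A^*\Lambda_*>0$ on $X$, so $u>0$ a.e. This proves (1) of the proposition.

For parts (2) and (3) we use the following observation. Let $P$ and $P'$ be laws of $(x,z)$ with the same marginals and $dP'/dP=\beta(z)/\upsilon(x)$. Suppose $P$ is equivalent to the restriction of $R_1$ to $\{\Lambda_*(z)>0\}$. Then
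$$
\int(\beta/\upsilon-1)(\arctan\beta-\arctan\upsilon)\,dP=0,
$$
so $\beta(z)=\upsilon(x)$ a.e. Thus $\upsilon$ is a.e. constant along almost every line with $\Lambda_*>0$. Hence $\upsilon(x)=\upsilon(y)$ for a.e. $x\in X$ and a.e. $y$ with $\lambda_*(y)>0$, and $\upsilon$ is constant.

Let $P_\pi$ be the law with density $\lambda_\pi(x)b_\pi(z)/(\alpha(x)u(x))$ with respect to $R_1$. By (5), its marginals are $\lambda_\pi$ and $\Lambda_*$. If $\lambda_\pi=\lambda_*$, compare $P_\pi$ with the true law of an emission point and its line. The observation shows that $u$ is constant, so $\lambda_*=\lambda_\pi=\alpha$. Conversely, if $\alpha=\lambda_*$ then $S=0$, so $b=1$ is optimal and $\lambda_\pi=\alpha$.

Now normalize as in (6) and suppose $\lambda_k=\lambda_l$ with $k\ne l$. Comparing $P_{e_k}$ with $P_{e_l}$ shows that $u_k/u_l$ is constant. Since $u_k^k=u_l^l$, we get $u_k=1$ and $b_k=\Lambda_*/A\alpha$. Then
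$$
\int\frac{(A\lambda_*-A\alpha)^2}{A\alpha}\,d\mu=\int(\lambda_*-\alpha)A^*(b_k-1)=0,
$$
so $\alpha=\lambda_*$.

For part (4), the data processing inequality and two applications of Jensen's inequality give
$$
\mathrm{KL}(\Lambda_*\|A\lambda_k)\le\int\Lambda_*\log b_k-\tfrac1k\mathrm{KL}(\lambda_k\|\alpha)\le\int\lambda_*\log u_k\le\tfrac1k\mathrm{KL}(\lambda_*\|\alpha).\qquad∎
$$

### 2.2 The posterior as a measure on partitions

In Sections 2.2–2.4, $s>0$ is noncritical. We condition on $N$, so we may assume that $N/t\to1$ and that the $z_i$ are i.i.d. with density $\Lambda_*$. For large $t$ we have $h\le N^{-1/d}$ and, if $h>0$, $N/p\le h$.

A *configuration* is a partition $\mathcal P$ together with a point $x_B$ for each block. For priors of type (I), Bayes' formula shows that the posterior of the configuration is proportional to the weight
$$
V(\mathcal P)\prod_{B\in\mathcal P}M(B,dx_B),\qquad M(B,dx)=\alpha(x)\prod_{i\in B}\frac{a_{j(x)}(z_i)}{\Lambda_*(z_i)}\,dx, \tag{9}
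$$
where $j(x)$ is the pixel containing $x$. Write $M(B)=M(B,X)$, and let $W$ be the total weight.

For $h=0$, the measure $M(B,dx)\prod_{i\in B}\Lambda_*(z_i)\mu(dz_i)$ is the part of $R_{|B|}$ whose line marginal is absolutely continuous. This part is all of $R_m$ if $m=1$ or $m=d=2$, and it is zero otherwise. For two lines in the plane,
$$
M(\{i,i'\})=\frac{\alpha(z_i\cap z_{i'})}{|\sin\angle(z_i,z_{i'})|\,\Lambda_*(z_i)\Lambda_*(z_{i'})}.
$$
In all cases $M(\{i\})\ge c>0$. So the true law of the data is dominated by the prior predictive law, and the posterior is almost surely well defined.

A *profile* $\mathbf n=(n_m)$ lists the numbers of blocks of each size. Let $\#(\mathbf n)$ be the number of partitions with profile $\mathbf n$, and let $\pi(\mathbf n)$ be their common value of $\hat\pi$. The weight $V$ depends only on the profile. Put
$$
\Phi(\mathbf n)=\log\big(V(\mathbf n)\#(\mathbf n)\big)-NS(\pi(\mathbf n)),
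$$
and let $\Phi^*$ be the maximum of $\Phi$ over profiles with no block larger than $k$.

Large blocks are rare. By (1), the expected number of lines that cross a pixel met by more than $k$ lines is at most
$$
Cp\,(Nh^{d-1})^{k+1}=Nh^{sk-1+o(1)},
$$
and $sk>1$. Similarly, if $sm_0>d$, then with probability tending to one no pixel is met by more than $m_0$ lines. For $h=0$ there are no blocks larger than $k$ at all.

So for some $\eta_0>0$, with probability tending to one, only *admissible* profiles have positive weight. These are the profiles with no block larger than $m_0$ and at most $N^{1-\eta_0}$ photons in blocks larger than $k$. There are polynomially many of them. By (3), splitting their large blocks into singletons changes $\Phi$ by $o(N)$.

### 2.3 Proofs of Theorems 1.3, 1.1(2) and 1.2

*Proof of Theorem 1.3.* For bounded $b$, let $\mathbb Q^b_{\mathbf n}$ be the following law on configurations. The partition is uniform among those with profile $\mathbf n$. The points $x_B$ are then independent, with densities proportional to $\alpha(E_hu)^{|B|}$. We need two lemmas about the weight (9), which are proved in Section 2.4.

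**Lemma 2.1.** *For each $\varepsilon>0$ one can assign to every admissible $\mathbf n$ a bounded $b$, taken from a fixed finite set, with the following properties. First, $\|\lambda^b_{\pi(\mathbf n)}-\lambda_{\pi(\mathbf n)}\|_1\le\sqrt{2k\varepsilon}$. Second, for any nonrandom set $\mathcal C$ of configurations, with probability tending to one and for all admissible $\mathbf n$, the configurations in $\mathcal C$ with profile $\mathbf n$ have weight at most*
$$
e^{\Phi(\mathbf n)+2\varepsilon N}\,\mathbb Q^b_{\mathbf n}(\mathcal C).
$$

**Lemma 2.2.** $\log W\ge\Phi^*-o_P(N)$.

Let $|f|\le1$. Since $E_hu\to u$ in $L^k$, the mean of $\int f\,d\mathcal E$ under $\mathbb Q^b_{\mathbf n}$ is $\int f\lambda^b_{\hat\pi}+o(1)$. By Hoeffding's inequality, a deviation of $\xi/2$ from $\int f\lambda^b_{\hat\pi}$ has probability at most $\exp(-\xi^2N/(8k)+o(N))$. Take $\varepsilon=\xi^2/(32k)$. By Lemma 2.1, the event in (7) has weight at most $\exp(\Phi^*-\xi^2N/(20k))$. Lemma 2.2 now gives (7) for type (I).

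For type (II), moving emission points within their pixels does not affect weak limits. The posterior is then (9) with $\alpha=1$, restricted to configurations whose blocks occupy distinct pixels, and multiplied by
$$
\frac{p^{|\mathcal P|}}{p(p-1)\cdots(p-|\mathcal P|+1)}\in[1,e^{o(N)}].
$$
It therefore suffices to show that these configurations have weight at least $We^{-o_P(N)}$.

Order the blocks with those larger than $k$ first. Let $L$ count the remaining blocks whose pixel is occupied by an earlier block. Under $\mathbb Q^b_{\mathbf n}$, the variable $L$ is dominated by $\mathrm{Bin}(N,CN/p)$. So for fixed $\zeta>0$,
$$
\mathbb Q^b_{\mathbf n}(L>\zeta N/\log N)\le e^{-\zeta N/(2d)}.
$$
By the two lemmas with $\varepsilon$ small, configurations with $L\le\zeta N/\log N$ carry at least half of $W$, with probability tending to one.

In such a configuration, merge the blocks that share a pixel. This moves at most $L'=k\zeta N/\log N+N^{1-\eta_0}$ photons and creates no block larger than $m_0$. It does not decrease $\prod_BM(B,X_{j(x_B)})$, and it reduces $V$ by a factor of at most $t^{CL'}$. As a map on partitions with pixel labels, it is at most $(N+1)^{2L'}$-to-one. Hence the configurations with distinct pixels have weight at least $We^{-C\zeta N}$. Since $\zeta$ is arbitrary, (7) follows.

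By Proposition 1.1, the set $\{\lambda_\pi:\pi\in\Delta_k\}$ is compact and consists of a.e. positive densities. It does not contain $\lambda_*$ if $\alpha\neq\lambda_*$. Both consequences follow. ∎

*Proof of Theorem 1.1(2).* By (4), $\kappa_m\asymp\kappa_1t^{1-m}$. Also $\#(\mathbf n)=N!/\prod_m(m!^{n_m}n_m!)$. So for profiles with blocks of size at most $k$,
$$
\log\big(V(\mathbf n)\#(\mathbf n)\big)=c_N+\Big(\sum_mn_m\Big)\log\kappa_1+O(N), \tag{10}
$$
where $c_N$ does not depend on $\mathbf n$.

The number of blocks can be as small as $\lceil N/k\rceil$. It exceeds $N/k$ by a positive multiple of $N$ when $\hat\pi_k\le1-\xi$. Since $\kappa_1\to0$, Lemmas 2.1 and 2.2 show that the event $\hat\pi_k\le1-\xi$ has exponentially small posterior probability. By (7) and continuity of $\lambda_\pi$, the posterior of $\mathcal E$ converges to $\lambda_k$, with an exponential bound as in (7).

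Given the configuration, the atom of a block of size $m\le m_0$ has mean mass $(m-\sigma+o(1))/t$ and variance $O(t^{-2})$, by (4). The remainder has mean mass $\kappa_1\to0$. All but $o(N)$ photons lie in blocks of size $k$. Therefore
$$
\int f\,d\lambda=(1-\sigma/k)\int f\,d\mathcal E+o(1)
$$
in posterior probability. The last assertion follows by comparing total masses and using Proposition 1.1(2). ∎

*Proof of Theorem 1.2.* The weights $V$ do not depend on $\alpha$. By (10) and the two lemmas,
$$
\log W_\alpha=c'_N-NS_\alpha(e_k)+o_P(N),
$$
where $c_N'$ does not depend on $\alpha$. Changing $\log\alpha$ by at most $\zeta$ in the uniform norm changes the weight of every configuration by a factor of at most $e^{\zeta N}$. It also changes $S_\alpha$ by at most $\zeta$. By compactness, the expansion is uniform on $\mathcal A$, which proves the first claim.

Fix $\alpha_0\in\mathcal A$, $f$ and $\xi$, and let $\lambda_k^{\alpha_0}$ be the limit image for $\alpha_0$. By the same comparison, the exponential bound for $|\int f\,d\mathcal E-\int f\lambda_k^{\alpha_0}|>\xi$ holds simultaneously for all $\alpha$ near $\alpha_0$. By conjugacy, $\int f\,d\lambda-\int f\,d\mathcal E\to0$ in posterior probability, uniformly in $\alpha$.

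Suppose $\lambda_*\notin\mathcal A$. For each $\alpha_0$, choose $f$ and $\xi$ separating $\lambda_k^{\alpha_0}$ from $\lambda_*$. A finite subcover of $\mathcal A$ then gives a neighbourhood of $\lambda_*$ whose posterior probability tends to zero.

Suppose $\lambda_*\in\mathcal A$. We have $S_\alpha\ge0$, with equality at $\alpha=\lambda_*$. Equality forces $b=1$ to be optimal, and then $A\alpha=\Lambda_*$ by (5). So $\lambda_*$ is the only minimizer, and we conclude by taking $\alpha_0=\lambda_*$. ∎

### 2.4 Proofs of the lemmas

*Proof of Lemma 2.1.* By continuity, $\Delta_k$ is covered by finitely many sets, on each of which $S-J(b,\cdot)<\varepsilon$ for some bounded $b$. The first property is then (8).

For every block,
$$
\mathbb E\Big[M(B,dx)\prod_{i\in B}b(z_i)\Big]\le\alpha\,(E_hu)^{|B|}\,dx,
$$
and different blocks are independent. So the weight in question, multiplied by $\prod_ib(z_i)$, has expectation at most
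$$
V(\mathbf n)\#(\mathbf n)\prod_m\Big(\int\alpha(E_hu)^m\Big)^{n_m}\mathbb Q^b_{\mathbf n}(\mathcal C).
$$
The product over $m$ equals $\exp\big(N\sum_{m\le k}\frac{\pi_m}{m}\log U_m+o(N)\big)$, where $\pi=\pi(\mathbf n)$. By the law of large numbers, $\prod_ib(z_i)=\exp(N\int\Lambda_*\log b+o_P(N))$. Markov's inequality and a union bound over the admissible profiles finish the proof. ∎

*Proof of Lemma 2.2.* An *$m$-matching* is a family of disjoint $m$-element sets. For a set $I$ of photons and a constant $D$, put
$$
T_m(I)=\sum_{\mathcal M}N^{-D(|I|-m|\mathcal M|)}\prod_{B\in\mathcal M}M(B),\qquad \Gamma_m(n)=\Big(\frac{n^{m-1}e^{1-m}}{(m-1)!}\Big)^{n/m},
$$
where $\mathcal M$ runs over the $m$-matchings in $I$. By Stirling's formula, a profile with no block larger than $k$ and proportions $\pi$ satisfies
$$
\#(\mathbf n)=e^{o(N)}\prod_m\pi_m^{-\pi_mN}\,\Gamma_m(\pi_mN). \tag{11}
$$

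**Lemma 2.3.** *Fix $D$, $\pi\in\Delta_k$ and $m$ with $\pi_m>0$. Let $b$ be $b_\pi$ rescaled so that $U_m=1$, and put $\Lambda'=b\,A(\alpha u^{m-1})$. Let the lines $z_i$, $i\in I$, be i.i.d. with density $\Lambda'$, where $N/\log^2N\le n=|I|\le N$. Then*
$$
T_m(I)\prod_{i\in I}\frac{\Lambda_*(z_i)}{\Lambda'(z_i)}\ge\Gamma_m(n)\exp\Big(-n\int\Lambda'\log b-o_P(n)\Big).
$$

Let $\mathbf n^*$ attain $\Phi^*$, and put $\pi^*=\pi(\mathbf n^*)$. Passing to subsequences, we may assume that $\pi^*\to\pi$. Choose $\varepsilon_N\to0$ with $\pi_m^*\ge(1-\varepsilon_N)\pi_m$ for all $m$. Split the indices in a nonrandom way into a set $I_0$ of size $(1-\varepsilon_N)N+O(1)$ and groups $I'_m$ of sizes $(\pi^*_m-(1-\varepsilon_N)\pi_m)N+O(1)$. Call a group *small* if it has fewer than $N/\log^2N$ elements.

Build partitions as follows. Colour $I_0$ into classes $I_m$ whose sizes are within $N^{2/3}$ of $\pi_m|I_0|$. Choose an $m$-matching in each $I_m$ and in each $I_m'$ that is not small. Make all other photons singletons.

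Suppose the matchings leave $L$ photons uncovered. Then the partition is $O(L+N/\log^2N)$ moves away from the profile $\mathbf n^*$. Moreover, a given partition arises in at most $(kN)^L$ ways with this value of $L$. Using (3) and $M(\{i\})\ge c$, we obtain for $D$ large
$$
W\ge V(\mathbf n^*)\,e^{-o(N)}\Big(\sum_{\text{colourings}}\prod_mT_m(I_m)\Big)\prod_{I_m'\text{ not small}}T_m(I'_m). \tag{12}
$$

For $b=b_\pi$ put $\Lambda_m=bA(\alpha u^{m-1})/U_m$. By (5), $\sum_m\pi_m\Lambda_m=\Lambda_*$. Give each photon $i\in I_0$ the colour $m$ with probability $\pi_m\Lambda_m(z_i)/\Lambda_*(z_i)$, independently. The sum in (12) is at least the conditional expectation, given the data, of
$$
\prod_m\Big(\pi_m^{-|I_m|}\,T_m(I_m)\prod_{i\in I_m}\frac{\Lambda_*(z_i)}{\Lambda_m(z_i)}\Big)
$$
on the event that the class sizes are as required. That event has probability tending to one.

Given the colours, the lines of class $m$ are i.i.d. with density $\Lambda_m$, so Lemma 2.3 applies to each class. Note that
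$$
\sum_m\pi_m\Big(\int\Lambda_m\log b-\frac1m\log U_m\Big)=S(\pi).
$$
The resulting lower bound holds with probability tending to one, jointly in data and colours. Hence, for data outside a set of vanishing probability, it holds with conditional probability at least $1/2$. So the sum in (12) is at least
$$
e^{-NS(\pi)-o_P(N)}\prod_m\pi_m^{-\pi_mN}\,\Gamma_m(\pi_m|I_0|).
$$

Lemma 2.3 with $\pi=e_m$ gives $T_m(I_m')\ge\Gamma_m(|I_m'|)e^{-o_P(N)}$, because $|I'_m|=o(N)$. For small groups, $\Gamma_m(|I_m'|)=e^{o(N)}$. Also $\Gamma_m(n+n')=e^{o(N)}\Gamma_m(n)\Gamma_m(n')$ when $n\le N$ and $n'=o(N)$. Now (11), (12) and continuity of $S$ give $\log W\ge\Phi(\mathbf n^*)-o_P(N)$. ∎

*Proof of Lemma 2.3.* For $m=1$, keep only the matching that covers $I$. Its contribution is $\prod_i b(z_i)^{-1}\prod_i(AE_h\alpha/A\alpha)(z_i)$. The last ratio is bounded above and below and tends to one in measure, so the claim follows.

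Let $m\ge2$. For weights $w_e\ge0$ on $m$-element sets, let $\deg(i)$ be the total weight of the sets containing $i$, and $\deg(i,i')$ that of the sets containing both $i$ and $i'$.

**Lemma 2.4.** *Fix $m\ge2$ and $\eta,D>0$. Suppose weights on the $m$-subsets of $\{1,\dots,n\}$ satisfy $\deg(i)\le1$, $\deg(i,i')\le n^{-\eta}$ for $i\neq i'$, and $\sum_i(1-\deg(i))=o(n/\log n)$. Then*
$$
\sum_{\mathcal M}n^{-D(n-m|\mathcal M|)}\prod_{e\in\mathcal M}w_e\ge\exp\Big(-\frac{m-1}{m}\,n-o(n)\Big).
$$

We construct such weights from the data. Put $\nu=\alpha u^{m-1}$ and $g=1/A\nu$, so that $b=g\Lambda'$. By (5), $\Lambda'\le\Lambda_*/\pi_m$ is bounded, and hence $\log g\in L^1(\Lambda')$. Let $K=n^\epsilon$ with $\epsilon>0$ small and fixed. Put
$$
g'=g1_{\{g\le K\}},\qquad u'=A^*(g'\Lambda')\le CK,\qquad H=g'A(\alpha u'^{\,m-1})\le1.
$$
Then
$$
\int H\Lambda'=\int\alpha u'^{\,m}\ge1-m\int\nu\,(u-u')=1-m\int_{\{g>K\}}\Lambda'=1-o(1/\log n). \tag{13}
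$$
The last step uses the integrability of $\log g$.

For an $m$-set $e\subset I$ define
$$
F(z_e)=M(e)\prod_{i\in e}(\Lambda_*g')(z_i),\qquad w_e=F(z_e)\Big/\binom{n-1}{m-1}.
$$
Let $F_r$ be the conditional expectation of $F$ given its first $r$ arguments. Then $F_1=g'A\big(E_h\alpha\,(E_hu')^{m-1}\big)$. Write
$$
E_h\alpha\,(E_hu')^{m-1}-\alpha u'^{\,m-1}=(E_h-I)\big(\alpha(E_hu')^{m-1}\big)+\alpha\big((E_hu')^{m-1}-u'^{\,m-1}\big).
$$
Apply the last bound of (1) to the first term. Its adjoint gives $\|(I-E_h)u'\|_2\le CKh^{1/2}$, which controls the second term. Thus
$$
\mathbb E|F_1-H|\le CK^mh^{1/2}. \tag{14}
$$

Classifying pairs of $m$-sets by the size $r$ of their intersection gives
$$
\mathbb E\big(\deg(i)-F_1(z_i)\big)^2+\mathbb E\sum_{i'\ne i}\deg(i,i')^2\le C\sum_{r=2}^mn^{1-r}\,\mathbb EF_r^2. \tag{15}
$$
Suppose first that $s<d-1$. Then $h$ is polynomially small in $n$, and $s(m-1)<1$. By (1), for $r\geq2$,
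$$
\mathbb EF_r^2\le CK^{2m}\sum_{j,j'}h^{2d}\Big(\int a_ja_{j'}\Big)^r\le CK^{2m}h^{d-r(d-1)}\log(2/h).
$$
So the right side of (15) is at most $K^{2m}h^{1-s(m-1)+o(1)}$.

If $s=d-1$, then necessarily $d=m=2$. In this case $F\le CK^2/|\sin\angle|$ for every $h\ge0$. Indeed, for $h>0$ the pixels met by both lines cover an area of at most $8h^2/|\sin\angle|$. Replace $F$ by zero when $|\sin\angle|<n^{-1/8}$. Two lines emitted from one source have independent uniform directions, so this adds at most $CK^2n^{-1/8}$ to (14). The right side of (15) becomes at most $CK^4n^{-3/4}$.

In both cases, for $\epsilon$ small enough there is $\eta>0$ with
$$
\mathbb E|\deg(i)-H(z_i)|\le n^{-\eta},\qquad \mathbb E\sum_{i'\ne i}\deg(i,i')^2\le n^{-2\eta}.
$$
Delete every set that contains a pair with $\deg(i,i')>n^{-\eta}$. Then divide each remaining $w_e$ by $\max(1,\max_{i\in e}\deg(i))$. The total weight lost is at most
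$$
n^\eta\sum_{i\ne i'}\deg(i,i')^2+\sum_i(\deg(i)-1)_+,
$$
whose expectation is at most $2n^{1-\eta}$, since $H\le1$. The new degrees are at most one, and by (13), $\mathbb E\sum_i(1-\deg(i))=o(n/\log n)$. So Lemma 2.4 applies with probability tending to one.

The new weights satisfy
$$
M(e)\ge\binom{n-1}{m-1}w_e\prod_{i\in e}(\Lambda_*g)(z_i)^{-1}.
$$
Furthermore $\Lambda_*g\ge\pi_mb$, and $\int_{\{b<n^{-2}\}}\Lambda'\le n^{-2}\int\nu\le n^{-2}$. So with probability tending to one, $(\Lambda_*g)(z_i)\ge\pi_mn^{-2}$ for all $i\in I$. Each uncovered photon therefore costs only a fixed power of $n$. For some constant $D'$,
$$
T_m(I)\prod_{i\in I}\frac{\Lambda_*(z_i)}{\Lambda'(z_i)}\ge\binom{n-1}{m-1}^{n/m}\prod_{i\in I}\frac1{b(z_i)}\sum_{\mathcal M}n^{-D'(n-m|\mathcal M|)}\prod_{e\in\mathcal M}w_e .
$$
Lemma 2.4 and the law of large numbers give the claim. ∎

*Proof of Lemma 2.4.* We may assume $\eta\le1/2$. Put $\zeta=n^{-\eta}$, $y_i=1-\deg(i)+\zeta$ and $y=\sum_iy_i$. Then $\sqrt n\le y=o(n/\log n)$.

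Add an *auxiliary* copy of every $m$-set $e$, with weight $(m-1)!\,y^{1-m}\prod_{i\in e}y_i$. This adds $y_i(1-O(1/y))$ to $\deg(i)$ and $O(1/y)$ to $\deg(i,i')$. Now all degrees are $1+O(\zeta)$ and all pair degrees are $O(\zeta)$. The auxiliary sets have total weight at most $y/m$.

Run the following process. At each step, choose one of the sets disjoint from all earlier choices, with probability proportional to its weight. After $r$ steps the fraction of surviving vertices is $v_r=1-mr/n$. Stop at the last step $r_*$ with $v_{r_*}\ge(\log n)^{-2}$.

For every vertex $i$, surviving or not, let $d_i(r)$ be the total weight of the sets $e\ni i$ such that all of $e\setminus\{i\}$ survives. Put $\varepsilon_r=\zeta^{1/4}v_r^{-L}$, where $L$ is a large constant. For large $n$ we have $\varepsilon_r\le\zeta^{1/5}$. Let $\tau$ be the first $r$ at which $|d_i(r)v_r^{1-m}-1|>\varepsilon_r$ for some $i$.

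For $r<\tau$, the total surviving weight is $\Sigma_r=(1\pm\varepsilon_r)nv_r^m/m$. A given surviving vertex lies in the next chosen set with probability $(1+O(\varepsilon_r))m/(nv_r)$. A given pair does so with probability $O(\zeta/(nv_r^m))$. So any $l\le m$ given surviving vertices meet the next chosen set with probability
$$
\frac{lm}{nv_r}\,(1+O(\varepsilon_r)). \tag{16}
$$
For large $n$, the implied constant depends only on $m$.

Take $l=m-1$ in (16). The conditional drift of $d_i(r)v_r^{1-m}$ is then at most $C_m\varepsilon_r/(nv_r)$ in absolute value. Its sum over the steps before $r$ is at most $C_m\varepsilon_r/(mL)$, which is at most $\varepsilon_r/2$ for $L$ large.

In one step $d_i$ decreases by $O(\zeta)$, and by $O(1/n)$ on average. So the martingale part has increments and total conditional variance at most $\zeta(\log n)^{O(1)}$. By Freedman's inequality [F75], it exceeds $\zeta^{1/4}/4$ in absolute value with probability at most $\exp(-\zeta^{-1/3})$. A union bound over $i$ gives $\tau>r_*$ with probability tending to one.

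Now take $l=m$ in (16). The probability that $r<\tau$ and a given set $e$ survives $r$ steps is at most $2v_r^m$. On this event $e$ is chosen next with probability at most $2mw_e/(nv_r^m)$. So $e$ is chosen before $\tau$ with probability at most $4w_e$. By Markov's inequality, with probability at least $1/2$ we have $\tau>r_*$ and at most $8y$ auxiliary sets are chosen. Call such a run good.

A run $(e_0,\dots,e_{r_*-1})$ has probability $\prod_rw_{e_r}/\Sigma_r$. So the unordered matchings produced by good runs have total weight at least
$$
\frac1{2\,r_*!}\prod_{r<r_*}\frac{(1-\zeta^{1/5})\,nv_r^m}{m}=\exp\Big(\frac nm-n-o(n)\Big).
$$
Remove the auxiliary sets from these matchings. This loses a factor of at most $e^{y/m}=e^{o(n)}$. The matchings that remain leave only $o(n/\log n)$ vertices uncovered, which proves the lemma. ∎

### 2.5 Consistency above the threshold

*Proof of Theorem 1.1(1).* We follow Schwartz's method [S65]. Fix $0<\eta<\min(1,-s)$ and put $n=\lceil h^{1-d-\eta}\rceil$, so that $n\log(1/h)=o(t)$.

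Choose pixels $j_1,\dots,j_n$ by taking each of the $O(h^{1-d})$ boundary pixels once and drawing the others independently from $\lambda_*$. Put $\Lambda^\circ=n^{-1}\sum_la_{j_l}$. By (1),
$$
\mathbb E\|\Lambda^\circ-\Lambda_*\|_1\le C\big(h^{1/2}+(h^{1-d}/n)^{1/2}\big)\le Ch^{\eta/2}.
$$
Fix a choice for which this bound holds.

Every line $z$ has length at least $\min(h,|z\cap X|)$ inside the boundary pixels. Hence $\Lambda^\circ\ge ch^\eta\Lambda_*$. For $r_0\le r\le1$ we have $\log(1/r)\le(1+\log(1/r_0))(1-r)$. Therefore
$$
\int\Lambda_*\log_+(\Lambda_*/\Lambda^\circ)\le Ch^{\eta/2}\log(1/h)\to0 .
$$

Fix $\xi\in(0,1)$ and let $I=[1/n,(1+\xi)/n]$. For both classes of priors, $n^{-C}e^{-2\theta/n}\le\rho(I)=o(t)$, where $\theta=0$ in case (R). So the atoms with mass in $I$ lie exactly in the pixels $j_1,\dots,j_n$, counted with multiplicity, with prior probability at least
$$
e^{-\rho(I)}\,\frac{(c\rho(I)h^d)^n}{n!}=e^{-o(t)}.
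$$
On this event, the model intensity $\Lambda=\sum_j\lambda(X_j)a_j$ is at least $\Lambda^\circ$, and these atoms have total mass at most $1+\xi$. The other atoms are independent of them, and by (4) their total mass $w$ satisfies $\mathbb Ee^{-tw}\ge e^{-o(t)}$.

Since $\xi$ is arbitrary, the marginal likelihood ratio satisfies
$$
\mathcal L=\mathbb E_{\rm prior}\Big[e^{-t(\lambda(X)-1)}\prod_i\frac{\Lambda(z_i)}{\Lambda_*(z_i)}\Big]\ge e^{-o_P(t)}.
$$
Let $\mathcal B$ be any event involving $\lambda$, the emission points and the data. The true expectation of $\mathcal L\Pr(\mathcal B\mid Y^t)$ is at most the probability of $\mathcal B$ in the Bayesian model. So events whose model probability is at most $Ce^{-ct}$ have vanishing posterior probability.

By Bernstein's inequality for Poisson processes, this applies to the events
$$
\Big|\frac1t\sum_i\psi(z_i)-\int\psi\Lambda\Big|>\xi(1+\lambda(X)),\qquad \Big|\frac1t\sum_if(x_i)-\int f\,d\lambda\Big|>\xi(1+\lambda(X)),
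$$
for continuous $\psi$ and $f$ bounded by one. Taking $\psi=1$ shows that $\lambda(X)\to1$ in posterior probability.

Next, $\int\psi\Lambda=\int E_hA^*\psi\,d\lambda$, and $E_hA^*\psi\to A^*\psi$ uniformly. By the law of large numbers, $\int A^*\psi\,d\lambda\to\int\lambda_*A^*\psi$. The functions $A^*\psi$ are dense in $C(X)$, because $A$ is injective on measures. So the posterior of $\lambda$ is consistent. The second family of events gives the same conclusion for $\mathcal E$. ∎

## References

- [BB19] P. Bennett, T. Bohman. A natural barrier in random greedy hypergraph matching. *Combin. Probab. Comput.* 28 (2019).
- [BG14] N. Bochkina, P. Green. The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* 42 (2014).
- [BGT87] N. Bingham, C. Goldie, J. Teugels. *Regular Variation.* Cambridge University Press, 1987.
- [DF86] P. Diaconis, D. Freedman. On inconsistent Bayes estimates of location. *Ann. Statist.* 14 (1986).
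- [E] Erratum and some remarks on "Nonparametric posterior learning for emission tomography". Preprint.
- [F75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).
- [GBD23] F. Goncharov, É. Barat, T. Dautremer. Nonparametric posterior learning for emission tomography. *SIAM/ASA J. Uncertain. Quantif.* 11 (2023); arXiv:2108.00866.
- [GHMR06] J. K. Ghosh, N. L. Hjort, C. Messan, R. V. Ramamoorthi. Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* 136 (2006).
- [HLP20] Z. Harchaoui, L. Liu, S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
- [J05] L. F. James. Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* 33 (2005).
- [J08] L. F. James. Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* 3 (2008).
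- [K67] J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18 (1967).
- [KSW24] M. Kwan, R. Safavi, Y. Wang. Counting perfect matchings in Dirac hypergraphs. arXiv:2408.09589.
- [N01] F. Natterer. *The Mathematics of Computerized Tomography.* SIAM, 2001.
- [R70] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
- [S65] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4 (1965).
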